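\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\tr}{\operatorname{tr}}

\title{Optimal change-point tests for high-dimensional\\ single-index models with Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the best asymptotic power for detecting a change in the direction of the coefficients of a single-index regression, when the number $p$ of variables is proportional to the sample size $n$. The design is standard Gaussian. The law of the response given the index is unknown and arbitrary. The change may consist of jumps, at known or unknown times, or of a gradual drift of bounded rank. For changes of squared size of order $\sqrt p/n$, the locally minimax average power is that of an explicit Gaussian white noise problem with two information constants. One permutation test, of exact level, attains this power for every link function, every noise law and every limit of $p/n$ in $(0,\infty)$. The test is not computationally efficient. A scalar variational problem decides whether the optimal power equals the level, equals one, or lies strictly between them.
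\end{abstract}

\section{Introduction}\label{sec1}

When a regression has about as many variables as observations, its coefficients usually cannot be estimated consistently. One can still ask whether they stay the same along the sample. If nothing is known about the noise, two questions arise: how should such a test be calibrated, and how much power can it have?

For a linear model with Gaussian errors, the classical test is that of \citet{Chow}. \citet{CS} proposed a nonparametric test for a diverging number of variables. They use one Lagrange multiplier for the empirical likelihoods of the two phases, which reduces the statistic to a quadratic form in the difference of two score averages. For a fixed design and $p=o(n^{1/3})$, they prove that this form, evaluated at the true coefficients, is asymptotically normal. Later work on empirical likelihood has extended the range of dimensions in which normal calibration holds \citep{SX}. It does not address optimal power.

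Results on power concern mostly linear models. The scale $\sqrt p/n$ for dense alternatives appears in the one-sample problem \citep{ITV,ZC}. For two samples, Gaussian errors and $p$ proportional to $n$, \citet{GW} obtain detection rates which, in the dense case, are optimal up to logarithmic factors. \citet{CKL} detect changes without assuming sparse coefficients. For an unknown change-point, \citet{AP} maximize average power with $p$ fixed, and \citet{GS} extend their approach to linear models of growing order. In the proportional regime, \citet{ALV} and \citet{AV} locate changes of non-vanishing size, the latter in generalized linear models. To our knowledge, these works leave open the exact optimal power when $p/n$ does not vanish and the link and the noise are unknown.

We consider independent observations $(X_i,Y_i)\in\R^p\times\R$, $1\le i\le n$, with
\begin{equation}\label{model}
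X_i\sim\cN(0,I_p),\qquad Y_i\mid X_i\sim K(\cdot\mid X_i^t\beta_i),\qquad \|\beta_i\|=1 .
\end{equation}
Here $K$ is an unknown Markov kernel from $\R$ to $\R$, and the normalization of $\beta_i$ absorbs the signal strength into $K$. The model includes linear regression with any error law, as well as binary, count and censored regression. We test
\[
H_0:\beta_1=\dots=\beta_n\qquad\text{against}\qquad H_1:\text{the $\beta_i$ are not all equal}.
\]
Under $H_1$, the marginal laws of $X_i$ and of $Y_i$ remain constant. Only their dependence changes.

The simplest case of our result is the following. Let $p/n\to\kappa\in(0,\infty)$, and let the coefficients jump at mid-sample, with $n\|\beta_1-\beta_n\|^2/(4\sqrt{2p})\to\lambda$. Then the locally minimax power at level $\alpha$ is
\begin{equation}\label{intro}
\Phi\Big(\lambda\,\frac{\kappa q_*}{1-q_*}-z_\alpha\Big).
\end{equation}
The number $q_*=q_*(K,\kappa)$ solves the variational problem of \citet{BKMMZ}, which governs the best squared correlation between $\beta$ and an estimator that knows $K$. The power (\ref{intro}) is attained without knowing $K$. For a change away from mid-sample, or at an unknown time, a second information constant enters.

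The optimal statistic keeps the quadratic form of \citet{CS}, with estimated posterior scores in place of the errors. The proof rests on one observation: under $H_0$, the posterior law of the coefficients does not depend on the order of the observations. The fluctuations of the likelihood ratio then follow from a permutation central limit theorem, and only laws of large numbers are needed for the posterior.

Section \ref{sec2} gives the definitions and assumptions. Section \ref{sec3} states the results and constructs the test. Section \ref{sec4} treats examples. The proofs are in the Appendix (Section \ref{sec5}), which ends with the lemmas.

\section{Preliminaries}\label{sec2}

A \emph{shape} is a bounded, almost everywhere continuous function $c:[0,1]\to\R^D$ with $\int c=0$ and $\int\|c\|^2>0$. Put
\[
\Gamma_c(t,u)=c(t)^tc(u),\qquad d_c(t)=\|c(t)\|^2-\textstyle\int\|c\|^2 .
\]
The discrete versions are $c_i=c(i/n)-n^{-1}\sum_lc(l/n)$, $\Gamma_{il}=c_i^tc_l$, $\bar\gamma=n^{-1}\sum_i\Gamma_{ii}$ and $d_i=\Gamma_{ii}-\bar\gamma$. The local alternative of shape $c$ is
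\begin{equation}\label{alt}
\beta_i=(1-a^2\Gamma_{ii})^{1/2}\beta+a\,Oc_i,\qquad a^2=\sqrt{2p}/n .
\end{equation}
Here $\beta$ is a unit vector and $O$ is a $p\times D$ matrix whose columns are orthonormal and orthogonal to $\beta$. We call $(\beta,O)$ the \emph{orientation}. Step functions $c$ describe change-points.

For $A,B\in\R^n$ and a permutation $\pi$, define
\begin{equation}\label{T}
T_c^\pi(A,B)=\frac1{n\sqrt{2p}}\sum_{i\ne l}\Gamma_{\pi(i)\pi(l)}\,X_i^tX_l\,A_iA_l+\frac{a^2}2\sum_id_{\pi(i)}B_i .
\end{equation}
We omit $\pi$ when it is the identity. For one change-point and $A_i$ equal to the regression errors, the first sum is the off-diagonal part of the statistic of \citet{CS}, up to scale and with the population design covariance.

\subsection{Notations}

We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The letter $C$ without a subscript denotes constants which may vary. A kernel $K$ is identified with the law of $(Z,Y)$, where $Z\sim\cN(0,1)$ and $Y\sim K(\cdot\mid Z)$. Convergence and neighbourhoods of kernels refer to the weak topology of these laws, unless stated otherwise.

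\emph{Smoothing.} Let $\cL=\partial_z^2-z\partial_z$ and, with $N\sim\cN(0,1)$,
\[
P_sK(\cdot\mid z)=\E\,K\big(\cdot\mid e^{-s}z+(1-e^{-2s})^{1/2}N\big).
\]
A kernel of this form with $s>0$ is called \emph{smooth}. It has a positive density $k(y\mid z)$ with respect to the law of $Y$, infinitely differentiable in $z$. Its \emph{scores} are $\psi=\partial_zk/k$ and $\chi=\cL k/k$. They are conditional expectations, given $(z,Y)$, of polynomials in $(z,N)$ which depend only on $s$. Their moments are therefore bounded uniformly in $K$, for $s$ in a compact subset of $(0,\infty)$.

\emph{Information.} For $|\rho|\le1$ let $V=\rho Z+(1-\rho^2)^{1/2}N$, with $N$ independent of $(Z,Y)$. Define
\begin{equation}\label{J}
J_1(\rho^2)=\sup_f\E\big[2(Zf-\rho\,\partial_vf)-f^2\big],\qquad
J_2(\rho^2)=\sup_f\E\big[2\cL f-f^2\big].
\end{equation}
The functions $f(y,v)$ are evaluated at $(Y,V)$, and $\cL$ acts on $v$. They are bounded and continuous, as are their first two derivatives in $v$. Lemma \ref{Linfo} gives explicit formulas. Set
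\begin{equation}\label{F}
\cF(q)=\int_0^q\Big(J_1(u)-\frac{\kappa u}{1-u}\Big)du\quad(0\le q<1),\qquad \cF(1)=\limsup_{q\uparrow1}\cF(q).
\end{equation}
Let $q_*=q_*(K,\kappa)$ be the smallest maximizer of $\cF$ on $[0,1]$, and let $J_*=(J_1(q_*),J_2(q_*))$.

\emph{The Gaussian problem.} For $J=(J_1,J_2)\in[0,\infty)^2$, suppose that one observes
\begin{equation}\label{wn}
J_1\Gamma_c+\text{white noise on }[0,1]^2,\qquad (\kappa J_2/2)^{1/2}d_c+\text{white noise on }[0,1],
\end{equation}
with independent noises. Under $c=0$, the log-likelihood ratio is $G_c-C_J(c,c)/2$, where $G$ is a centred Gaussian process with covariance
\[
C_J(c,c')=J_1^2\iint\Gamma_c\Gamma_{c'}+\frac{\kappa J_2}2\int d_cd_{c'} .
\]
For a probability measure $w$ on shapes, the largest $w$-average power at level $\alpha$ is
\begin{equation}\label{env}
\cE(J)=\inf_{t\ge0}\{\alpha t+\E(L_J-t)_+\},\qquad L_J=\int e^{G_c-C_J(c,c)/2}\,w(dc).
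\end{equation}
It is continuous in $(J,\kappa)$. It is nondecreasing in $J_1$ and $J_2$, since noise can be added to (\ref{wn}). It tends to one as $J_1\to\infty$, as a chi-square test on sufficiently many coordinates shows. We put $\cE(J)=1$ when $J_1=\infty$.

\subsection{Assumptions}

\noindent\textbf{(A1)} The observations follow (\ref{model}), and $p/n\to\kappa\in(0,\infty)$.

\noindent\textbf{(A2)} The level $\alpha\in(0,1)$ and the integer $D$ are fixed. The weight $w$ is the law of a jointly measurable random shape, bounded by a constant.

\medskip
There is no moment or regularity condition on $K$. A Gaussian design with known covariance reduces to (A1) by whitening. A point mass $w$ describes a known change-point, and a law on jump times in a compact subset of $(0,1)$ describes an unknown one.

For a test $\varphi$, let $\Pi_n(\varphi,K)$ be its power under (\ref{alt}), averaged over $c\sim w$ and over a uniformly distributed orientation.

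\section{Main Results}\label{sec3}

Assumptions (A1) and (A2) hold throughout. We first expand the likelihood ratio as if $\beta$ were known. Averaged over the sample, the change acts like extra noise on the index. The following proposition offsets this effect by a small modification of the kernel.

\begin{proposition}\label{Plan}
Fix a shape $c$. Let $K_n$ be any kernels, $s_n\to s>0$ and $r_n\to1$. Let $\ell_c$ be the likelihood ratio of the alternative (\ref{alt}), with $O$ uniform given $\beta$ and kernel $P_{s_n-a^2\bar\gamma/2}K_n(\cdot\mid r_nz)$, to the null with coefficient $\beta$ and kernel $P_{s_n}K_n(\cdot\mid r_nz)$. Let $\psi_i,\chi_i$ be the scores of $P_{s_n}K_n$ at $(Y_i,r_nX_i^t\beta)$, and suppose that their null second moments converge to $I=(I_1,I_2)$. Put $\Lambda_c=T_c(\psi,\chi)$ and $\sigma_c^2=C_I(c,c)$. Then, under the null, $\Lambda_c\to\cN(0,\sigma_c^2)$ in law and
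\[
\lim_{M\to\infty}\limsup_{n\to\infty}\E\big|\ell_c-\min(e^{\Lambda_c-\sigma_c^2/2},M)\big|=0 .
\]
\end{proposition}

The next proposition measures the information that remains when $\beta$ is unknown. Call $K$ \emph{standard} if $Y$ takes finitely many values, or if $Y=\tau Z+\varepsilon$ with $\tau>0$, $\varepsilon$ independent of $Z$ and $\E|\varepsilon|^3<\infty$.

\begin{proposition}\label{Pcav}
Let $K=P_sK'$, with $s>0$ and $K'$ standard, and suppose that $\cF$ has a unique maximizer $q$. Let $b\sim\cN(0,I_p/p)$ and $Y_i\sim K(\cdot\mid X_i^tb)$. Let $b^1,b^2$ be independent draws from the posterior of $b$, and let $\psi^h_i,\chi^h_i$ be the scores at $(Y_i,X_i^tb^h)$. Then, in probability,
\[
\Big|\frac1n\sum_i\psi_i^1\psi_i^2\Big|\to J_1(q),\qquad \frac1n\sum_i\chi_i^1\chi_i^2\to J_2(q).
\]
\end{proposition}

These two propositions bound the power of every test.

\begin{theorem}\label{Tbound}
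Let $K$ be any kernel and $\mathcal U$ any neighbourhood of $K$. If the tests $\varphi_n$ have level $\alpha+o(1)$, uniformly over $\beta$ and over the kernels in $\mathcal U$, then
\[
\limsup_{n\to\infty}\ \inf_{K'\in\mathcal U}\Pi_n(\varphi_n,K')\le\cE(J_*).
\]
If $K$ is standard, this remains true when $\mathcal U$ is replaced by the two-parameter family $\{P_sK(\cdot\mid rz):0\le s\le2\delta,\ |r-1|\le\delta\}$, for any $\delta\in(0,1)$.
\end{theorem}

For a linear model, this family consists of linear models. To attain the bound we need an estimator of $\beta$ which does not use $K$.

\begin{proposition}\label{Plearn}
For every finite set $\cY$ there is a unit-vector estimator $\hat\beta$ with the following property. Suppose that $m$ observations follow $H_0$, with $\beta$ uniform on the sphere and $p/m\to\kappa$. Suppose that their kernel $K_m$ takes values in $\cY$ and converges to $K$ in total variation. Then $(\hat\beta^t\beta)^2\ge q_*(K,\kappa)-o_P(1)$.
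\end{proposition}

We now construct the test. Enumerate the functions $\cos(ty+t'v)$ and $\sin(ty+t'v)$ with $t,t'$ rational, beginning with the constant. Their span suffices in (\ref{J}), by cutoff, mollification and Fourier approximation. Fix an integer $j\ge2$.

\medskip\noindent\emph{Step 1: coarsening.} Multiply all the $X_i$ by one Haar orthogonal matrix. Round each $Y_i$ to the nearest point of $\cY_j=j^{-1}\mathbb Z\cap[-j,j]$ and, with probability $1/j$, replace it by a uniform point of $\cY_j$. Draw one $s$ uniformly in $[1/j,2/j]$. Replace $X_i$ by $e^{-s}X_i+(1-e^{-2s})^{1/2}N_i$, with independent $N_i\sim\cN(0,I_p)$. If $K^\circ$ is the kernel of the modified response, the new data follow (\ref{model}) with kernel $P_sK^\circ$. The remaining steps use the new data only.

\medskip\noindent\emph{Step 2: splitting.} Using a uniformly random ordering, set aside $\lceil n^{2/3}\rceil$ calibration rows and divide the others into $j$ nearly equal folds. For each fold $f$, compute the estimator $\hat\beta_f$ of Proposition \ref{Plearn} from the other folds.

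\medskip\noindent\emph{Step 3: scores.} Let $g=(g_l)$ be a basis of the span, on $\cY_j\times\R$, of the first $j$ trigonometric functions. Write $g^{if}=g(Y_i,X_i^t\hat\beta_f)$. Let $\hat\Omega_f$ and $\hat v_f$ be the calibration averages of $g^{if}(g^{if})^t$ and $\cL g^{if}$. Put
\[
\xi_{i;f,l}=X_i\,g_l^{if}-\hat\beta_f\,\partial_vg_l^{if}\in\R^p .
\]
Average $\xi_{i;f,l}^t\xi_{i';f',l'}$ over pairs of distinct calibration rows. This gives a matrix indexed by the pairs $(f,l)$. Let $\hat u\hat u^t$ be a best positive semidefinite approximation of rank at most one. For $i$ in fold $f$, set
\[
A_i=\hat u_f^t\hat\Omega_f^{-1}g^{if},\qquad B_i=\hat v_f^t\hat\Omega_f^{-1}g^{if},
\]
with a generalized inverse if necessary. On calibration rows set $A_i=B_i=0$. Let $\hat J=(\|A\|^2/n,\|B\|^2/n)$.

\medskip\noindent\emph{Step 4: permutation.} With $\kappa$ replaced by $p/n$, and independent uniform variables $U_\pi$ on $[0,1]$, let
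\[
S^\pi=\int\min\big\{e^{T_c^\pi(A,B)-C_{\hat J}(c,c)/2},M_j\big\}\,w(dc)+U_\pi/j .
\]
The constant $M_j$ is specified in the proof. The test $\varphi_{n,j}$ rejects when $S^{\rm id}$ is in the upper fraction $\alpha$ of the $S^\pi$, with randomization at the boundary.

\begin{theorem}\label{Tadapt}
There is a sequence $j_n\to\infty$, depending only on $\alpha$ and $w$, for which $\varphi_n^*=\varphi_{n,j_n}$ has the following properties.

(i) It rejects with probability exactly $\alpha$ whenever the rows $(X_i,Y_i)$ are exchangeable.

(ii) Its power under (\ref{alt}) does not depend on the orientation.

(iii) For every $\kappa\in(0,\infty)$, every kernel $K$ and every sequence $K_n\to K$,
\[
\liminf_{n\to\infty}\Pi_n(\varphi_n^*,K_n)\ge\cE(J_*).
\]
\end{theorem}

Thus $\cE(J_*)$ is the exact locally minimax average power. For a standard kernel, ignoring $K$ altogether costs no more than ignoring two scalar parameters.

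\begin{corollary}\label{Ctwo}
Let $w$ be the point mass at
\[
c(t)=\Big(\frac{\lambda}{\theta(1-\theta)}\Big)^{1/2}(1_{t\le\theta}-\theta),\qquad \lambda>0,\quad 0<\theta<1 .
\]
There is then one change, after observation $\lfloor n\theta\rfloor$, and $n\theta(1-\theta)\|\beta_1-\beta_n\|^2/\sqrt{2p}\to\lambda$. If $q_*<1$, the locally minimax power is
\[
\Phi\left(\lambda\Big[\Big(\frac{\kappa q_*}{1-q_*}\Big)^2+\frac{\kappa(1-2\theta)^2}{2\theta(1-\theta)}J_2(q_*)\Big]^{1/2}-z_\alpha\right).
\]
\end{corollary}

\begin{corollary}\label{Cthree}
For every $w$ satisfying (A2), the locally minimax average power equals $\alpha$ if $q_*=0$, lies in $(\alpha,1)$ if $0<q_*<1$, and equals one if $q_*=1$.
\end{corollary}

\begin{remark}\rm
The power statements require the Gaussian design of (A1), whereas \citet{CS} use a fixed design. They concern changes which preserve the norm of the coefficients. The estimator of Proposition \ref{Plearn} searches exponentially large lists, and $j_n$ is obtained by compactness. Theorem \ref{Tadapt} thus shows what is attainable, but does not give a practical algorithm.
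\end{remark}

\begin{remark}\rm
Several tools are borrowed. Sample splitting for adaptation follows \citet{Bickel}, score estimation by integration by parts follows \citet{Cox}, and $\hat u$ is a moment estimator in the manner of \citet{Dicker}. The power of the permutation test is analysed as in \citet{Hoeffding}. The second moment argument for Proposition \ref{Plan} is of the kind used by \citet{Janson}. Passing from complete to observed data is classical for finite-dimensional parameters \citep{LY}. Enlarging an estimator to a list resembles the argument of \citet{AGK}. The limiting posterior overlap is due to \citet{BKMMZ}.
\end{remark}

\section{Examples}\label{sec4}

By Lemma \ref{Linfo}, $\cF(q)=2\,\mathrm{MI}(Y;V)+\kappa\{q+\log(1-q)\}$, where $\mathrm{MI}$ denotes mutual information and $\rho^2=q$. Hence $q_*<1$ if $\mathrm{MI}(Y;Z)<\infty$. Also $J_1(0)=\E(\E[Z\mid Y])^2$, so $q_*>0$ unless $\E[Z\mid Y]=0$.

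\subsection{Linear model}

Let $Y=\tau Z+\varepsilon$. For $q<1$, $J_1(q)$ is $\tau^2$ times the Fisher information for location of $\varepsilon+\tau(1-q)^{1/2}N$. For standard Gaussian errors, $q_*$ is the unique root in $(0,1)$ of
\[
\frac{\tau^2(1-q)}{1+\tau^2(1-q)}=\kappa q .
\]
By the Cram\'er--Rao inequality, every non-Gaussian error law of variance one has a strictly larger $J_1$. It therefore has a strictly larger $q_*$, and strictly larger optimal power against a change at mid-sample. This applies to the exponential errors simulated by \citet{CS}. For these errors $q_*<1$, although their Fisher information is infinite.

Without noise, $J_1(q)=1/(1-q)$ and $q_*=\min(1,1/\kappa)$. The power is one for $\kappa\le1$. For $\kappa>1$, we have $J_*=\big(\kappa/(\kappa-1),(\kappa+1)/(\kappa-1)^2\big)$.

\subsection{Binary responses and even links}

For logistic regression, probit regression and noiseless classification $Y=\operatorname{sign}Z$, we have $0<q_*<1$ for every $\kappa$. The optimal power is then strictly between $\alpha$ and one.

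Suppose instead that $K(\cdot\mid z)=K(\cdot\mid-z)$, as in phase retrieval. The chi-square bound and Mehler's formula give $\mathrm{MI}(Y;V)\le\mathrm{MI}(|Z|;V)\le-\log(1-q^2)$. For $\kappa\ge4$ and $q>0$ it follows that $\cF(q)\le4q-2\log\frac{1+q}{1-q}<0$. Thus $q_*=0$, and the optimal power is $\alpha$ for every $w$.

\section{Appendix}\label{sec5}

\subsection{Proposition and Theorem proofs}

\begin{proof}[\bf Proof of Proposition \ref{Plan}]
The null rows are i.i.d., so Lemma \ref{Lperm} gives the null limit of $\Lambda_c$. Note that $na^4\to2\kappa$.

\emph{Step 1: one row.} Put $z_i=r_nX_i^t\beta$ and $e_i=r_naX_i^tOc_i$. Under the null and given $O$, the variable $e_i$ is Gaussian and independent of $(z_i,Y_i)$. Let $R_i(O)$ be the likelihood ratio of row $i$, and let $k$ be the density of $P_{s_n}K_n$. In every $L^r$ with $r<\infty$, uniformly in $i$,
\begin{equation}\label{row}
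R_i=1+e_i\psi_i+\tfrac12(e_i^2-\E e_i^2)\,\frac{\partial_z^2k}{k}+\tfrac12a^2d_i\chi_i+o(a^2).
\end{equation}
Indeed, $R_i$ is the conditional expectation, given $(X_i,Y_i)$, of the ratio of the two Gaussian densities of the argument of $K_n$. The logarithm of that ratio is a quadratic polynomial in three standard Gaussian variables, with coefficients $O(a)$. Taylor expansion is therefore valid in $L^r$, uniformly in $K_n$. The displacement $e_i$ contributes $e_i\psi_i+e_i^2\partial_z^2k/(2k)$. The contraction of $z_i$ contributes $-a^2\Gamma_{ii}z_i\psi_i/2$, and the change of $s_n$ contributes $-a^2\bar\gamma\chi_i/2$. Their sum gives (\ref{row}).

\emph{Step 2: second moment.} Expand $R_i$ in orthonormal Hermite polynomials of the standardized $e_i$, with coefficients $R_{il}(z_i,Y_i)$. By (\ref{row}) and $\E R_i=1$,
\[
\E R_{i0}^2=1+\tfrac14a^4d_i^2I_2+o(a^4),\qquad \E R_{i1}^2=a^2(\Gamma_{ii}I_1+o(1)),\qquad\sum_{l\ge2}\E R_{il}^2=O(a^4).
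\]
Let $O'$ be an independent copy of $O$, and let $\rho_i=c_i^tO^tO'c_i/\Gamma_{ii}$, with $\rho_i=0$ if $c_i=0$. Given $O$ and $O'$, Mehler's formula yields $\E R_i(O)R_i(O')=\sum_l\rho_i^l\,\E R_{il}^2$. The entries of $\sqrt p\,O^tO'$ are uniformly sub-Gaussian and converge to independent standard normal variables. Therefore
\[
\prod_i\E R_i(O)R_i(O')=\exp\Big\{\sqrt{2p}\,I_1\tr\Big(O^tO'\int cc^t\Big)+\frac{\kappa I_2}2\int d_c^2+o_P(1)\Big\}.
\]
The product is at most $\exp(C+C\sqrt p\,\|O^tO'\|_{\rm op})$, so it is uniformly integrable. Since $\|\int cc^t\|_F^2=\iint\Gamma_c^2$, we get $\E\ell_c^2\to e^{\sigma_c^2}$.

\emph{Step 3: the alternative.} Fix $O$. Independently for each $i$, couple the null response $Y_i$ and the alternative response $Y_i'$ maximally, given $X_i$. They differ with probability $\E|R_i-1|/2=O(a)$. Primes will indicate that $Y'_i$ replaces $Y_i$.

Put $\zeta_i=X_i\psi_i$, so that $\E\zeta_i=0$. By (\ref{row}) and Bessel's inequality, $\mu_i=\E\zeta_i'=aI_1Oc_i+o(a)$ in Euclidean norm. By H\"older's inequality, the covariance matrices of $\zeta_i$ and of $\Delta_i=\zeta_i'-\mu_i-\zeta_i$ have operator norms $O(1)$ and $o(1)$, respectively. Consider the bilinear form
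\[
Q(x,x')=(n\sqrt{2p})^{-1}\sum_{i\ne l}\Gamma_{il}\,x_i^tx_l' .
\]
The terms $Q(\zeta,\Delta)$ and $Q(\Delta,\Delta)$ are centred with variance $o(1)$. The term $Q(\mu,\zeta+\Delta)$ is centred with variance $O(na^2/p)$. Finally $Q(\mu,\mu)\to I_1^2\iint\Gamma_c^2$.

For the linear part, (\ref{row}) gives $\E\chi_i'=a^2d_iI_2/2+o(a^2)$, while $\E\chi_i=0$ and $\E(\chi_i'-\chi_i)^2=o(1)$. Altogether, $\Lambda_c'=\Lambda_c+\sigma_c^2+o_P(1)$.

\emph{Step 4.} Let $G\sim\cN(0,\sigma_c^2)$ and let $h$ be bounded and continuous. Step 3 shows that $\E\ell_ch(\Lambda_c)\to\E e^{G-\sigma_c^2/2}h(G)$. With Step 2,
\[
\E(\ell_c-h(\Lambda_c))^2\to\E\big(e^{G-\sigma_c^2/2}-h(G)\big)^2 .
\]
It remains to take $h(x)=\min(e^{x-\sigma_c^2/2},M)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{Pcav}]
Let $\langle\cdot\rangle$ denote posterior expectation. Put $Q_1=n^{-1}\sum_i\psi_i^1\psi_i^2$ and $Q_2=n^{-1}\sum_i\chi_i^1\chi_i^2$. By exchangeability and the moment bounds,
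\[
\E Q_1^m=\E\langle\psi_1\cdots\psi_m\rangle^2+o(1),\qquad \E Q_2^m=\E\langle\chi_1\cdots\chi_m\rangle^2+o(1).
\]
It suffices to show that the first expression tends to $J_1(q)^m$ for $m=2,4$, and the second to $J_2(q)^m$ for $m=1,2$. Let $F$ be one of these four products of scores.

Fix $\nu\ge4$. Let $\mu_n$ be the conditional law of $(X_i^tb)_{i\le\nu}$, given the whole design and the responses $Y_i$ with $i>\nu$. Apply Lemma \ref{Lover} to these last $n-\nu$ rows, and use that $X_1,\dots,X_\nu$ are independent Gaussian vectors. Along a subsequence, an infinite sample from $\mu_n$ converges in law to
\[
\big(\sigma_h\sqrt q\,V_i+\sqrt{1-q}\,W_i^h\big)_{i\le\nu},\qquad h=1,2,\dots
\]
Here the $V_i,W_i^h$ are independent standard normal variables, independent of the signs. The signs $\sigma_h$ are i.i.d.\ given a random parameter $\omega$. Convergence of exchangeable sequences implies that of their directing measures. So $\mu_n$ converges in law to the conditional law $\mu$ of one such vector given $(V,\omega)$.

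By Bayes' formula, $\E\langle F\rangle^2=\E\Psi(\mu_n)$, where
\[
\Psi(\mu)=\int\frac{\big(\int F(y,z)\prod_{i\le\nu}k(y_i\mid z_i)\,\mu(dz)\big)^2}{\int\prod_{i\le\nu}k(y_i\mid z_i)\,\mu(dz)}\,dy
\]
and $dy$ denotes the dominating measure. If $F$ is truncated, $\Psi$ is bounded and weakly continuous, because the two inner integrands are bounded continuous functions of $z$ with values in $L^1(dy)$. The moment bounds allow us to remove the truncation. Thus, in the limit model with one sign $\sigma$,
\[
\E\langle F\rangle^2\to\E\big(\E[F\mid\omega,(Y_i,V_i)_{i\le\nu}]\big)^2 .
\]
A diagonal subsequence serves for all $\nu$. The law of $\omega$ may depend on $\nu$.

If $\sigma$ is added to the conditioning, the rows are independent, and the right-hand side equals $J_1(q)^m$ or $J_2(q)^m$ by Lemma \ref{Linfo}(i). We show that adding $\sigma$ makes no difference as $\nu\to\infty$. This is clear if $q=0$. For $q>0$, let $\bar k(y\mid v)=\E k(y\mid\sqrt q\,v+\sqrt{1-q}\,N)$. Given $\sigma$, the conditional scores are $\partial_v\bar k/(\sqrt q\,\bar k)$ and $\cL\bar k/\bar k$, evaluated at $(Y_i,\sigma V_i)$. If $\bar k$ is even in $v$, the first is odd and the second is even, so none of the four products depends on $\sigma$. Otherwise the two values of $\sigma$ give different laws to $(Y_i,V_i)$. Then $\sigma$ can be recovered with error probability tending to zero as $\nu\to\infty$, whatever its prior. Since $F$ has bounded fourth moment, the conclusion follows.
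\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{Tbound}]
We may assume $q_*<1$, since otherwise $\cE(J_*)=1$. If $K$ is standard, let $K^\circ=K$. Otherwise, round $Y$ to a finite grid so fine that the resulting kernel $K^\circ$ is interior to $\mathcal U$. Take $\delta$ such that $\mathcal U$ contains $P_sK^\circ(\cdot\mid rz)$ for $s\le2\delta$ and $|r-1|\le\delta$.

Draw $s$ uniformly in $[\delta,2\delta]$ and $b\sim\cN(0,I_p/p)$, and put $r=\|b\|$, $\beta=b/r$. The infimum in the theorem is at most the average of $\Pi_n$ over these kernels, plus $o(1)$. Under the alternative of shape $c$, replace $s$ by $s-a^2\bar\gamma/2$. This changes the prior by $O(a^2)$ in total variation, uniformly in $c$. By Fatou's lemma, it suffices to bound the resulting power for almost every fixed $s$.

By Lemma \ref{Linfo}(ii) and (iv), we may then assume that the function $\cF$ of $P_sK^\circ$ has a unique maximizer, at which its information constants $J$ satisfy $J\le J_*$ coordinatewise. The likelihood ratio of the observed data is
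\[
L_n=\Big\langle\int\ell_c\,w(dc)\Big\rangle,
\]
where $\langle\cdot\rangle$ is the null posterior of $b$. Let $L_n^M$ be the same expression with $\min(e^{\Lambda_c-\sigma_c^2/2},M)$ in place of $\ell_c$. Since $r\to1$ in probability, Proposition \ref{Plan} and dominated convergence give $\E|L_n-L_n^M|\to0$, as $n\to\infty$ and then $M\to\infty$.

Take independent posterior draws $b^1,b^2,\dots$, and put $\Lambda_c^h=T_c(\psi^h,\chi^h)$. The null posterior is a symmetric function of the rows. So the rows $(X_i,\psi_i^1,\chi_i^1,\psi_i^2,\chi_i^2,\dots)$ are exchangeable. Also $n^{-1}\sum_i\chi_i^h\to0$, because $b^h$ and $b$ have the same joint law with the data. By Lemma \ref{Lperm} and Proposition \ref{Pcav}, the finite-dimensional laws of $(\Lambda_c^h)$ converge to those of $(G_c+G_c^h)$. Here $G$ has covariance $C_J$, and the $G^h$ are further independent centred Gaussian processes with covariance $C_I-C_J$.

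The $m$th moment of $L_n^M$ is an integral, with respect to $w^{\otimes m}$, of the expectation of a bounded continuous function of $(\Lambda^1_{c^1},\dots,\Lambda^m_{c^m})$. Hence all moments converge, and $L_n^M$ converges in law to
\[
\int\E\big[\min(e^{G_c+G_c^1-\sigma_c^2/2},M)\,\big|\,G\big]\,w(dc).
\]
As $M\to\infty$, this tends to $L_J$ in $L^1$. For each $t\ge0$ we obtain
\[
\E L_n\varphi_n\le t\,\E\varphi_n+\E(L_n-t)_+\le\alpha t+\E(L_J-t)_++o(1).
\]
By (\ref{env}), the limiting power is at most $\cE(J)\le\cE(J_*)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{Plearn}]
\emph{Step 1: selection from a list.} Let $h_l$ be the orthonormal Hermite polynomials. For a unit vector $u$ with $|u^t\beta|=\rho$, and a new observation,
\[
\max_{y\in\cY,\ 1\le l\le m}\big|\E\,1_{Y=y}h_l(X^tu)\big|=\max_{y,l}\rho^l\big|\E\,1_{Y=y}h_l(Z)\big|=:H_m(\rho).
\]
The ratio $H_m(\rho)/\rho$ is nondecreasing. Suppose that we have a list of $L$ vectors and $m_0$ independent rows. The variables above have variance at most one. Medians of means therefore estimate all these expectations within $\eta=C\{\log(mL)/m_0\}^{1/2}$, with probability tending to one, provided $\eta$ is small \citep[Theorem 2]{LM}. Select the vector with the largest estimated maximum. If some member of the list has $|u^t\beta|\ge\rho_0$, the selected one satisfies
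\begin{equation}\label{select}
|u^t\beta|\ge\rho_0\{1-2\eta/H_m(\rho_0)\}.
\end{equation}

\emph{Step 2: the estimator.} Fix a sequence of smooth $\cY$-valued kernels which is dense in total variation. Reserve $\lceil\sqrt m\rceil$ rows. For each integer $2\le\nu\le\log m$, hold out $\lfloor m/\nu\rfloor$ further rows, and call the rest training rows. Consider all choices of
\begin{itemize}
\item a kernel $K'$ among the first $m$ of the sequence;
\item a response vector differing from the training responses in at most $m/\nu^3$ places;
\item an initial segment of the training rows.
\end{itemize}
For each choice, list a leading unit eigenvector of the posterior mean of $bb^t$, computed with kernel $K'$ and prior $\cN(0,I_p/p)$. Then $\log L\le Cm\nu^{-3}\log\nu+C\log m$. Select one vector by Step 1 on the held-out rows. For fixed $\nu$, the error is $\eta\le C\sqrt{\log\nu}/\nu+o(1)$. Finally, select $\hat\beta$ among these winners on the reserved rows, with $\eta=o(1)$.

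\emph{Step 3: the list contains a good vector.} We may assume $q_*>0$. Then $Y$ and $Z$ are dependent under $K$, so $\liminf H_m(\rho)>0$ for every $\rho>0$. Fix $0<\rho_0<\sqrt{q_*}$ and a large $\nu$. By Lemma \ref{Linfo}(iii) and (iv), we can choose $K'$ in the sequence, within $1/(2\nu^3)$ of $K$, and $\kappa'>\kappa\nu/(\nu-1)$, such that $(K',\kappa')$ has a unique maximizer, which exceeds $\rho_0^2$.

Take $r$ independent of the data with $r\beta\sim\cN(0,I_p/p)$. Couple each $Y_i$ maximally with $Y_i'\sim K'(\cdot\mid rX_i^t\beta)$, conditionally independently over $i$. Since $r\to1$, the two response vectors differ in at most $m/\nu^3$ places, with probability tending to one. The list then contains the eigenvector computed from $K'$, the responses $Y'$ and $\lfloor p/\kappa'\rfloor$ rows. By Lemma \ref{Lover}, it satisfies $|u^t\beta|\ge\rho_0$ with probability tending to one. Apply (\ref{select}) to both selections, and let $\nu\to\infty$ and then $\rho_0\uparrow\sqrt{q_*}$.
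\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{Tadapt}]
If the original rows are exchangeable, so are the rows $(X_i,A_i,B_i)$, because the splitting is uniformly random. This gives (i). The Haar rotation gives (ii).

For (iii), we first fix $j$. In Steps 1 and 2 we consider a sequence with $p/n\to\kappa\in[1/j,j]$ whose modified kernels $K_n^\circ$ converge to some $K^\circ$. For $s>0$, the probabilities $P_sK_n^\circ(\{y\}\mid z)$ converge pointwise. Hence $P_sK_n^\circ\to P_sK^\circ$ in total variation.

\emph{Step 1: the scores.} Work under a null with kernel $P_{s_n}K_n^\circ$, where $s_n\to s\in[1/j,2/j]$. Let $\rho_f=\hat\beta_f^t\beta$. For a new observation, with $g$ evaluated at $(Y,X^t\hat\beta_f)$, put
\[
\Omega_f=\E gg^t,\qquad u_f=\E g\psi=\E[Zg-\rho_f\partial_vg],\qquad v_f=\E g\chi=\E\cL g .
\]
The matrices $\Omega_f$ are uniformly positive definite, owing to the random replacement of responses. The calibration averages $\hat\Omega_f$ and $\hat v_f$ are consistent.

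Gaussian integration by parts gives $\E\xi_{i;f,l}=u_{f,l}\beta$ on calibration rows. The covariance matrix of $\xi_{i;f,l}$ has bounded operator norm. The pairwise averages thus have means $u_{f,l}u_{f',l'}$ and variances $O(n^{-2/3}+pn^{-4/3})=o(1)$. Hence $\hat u=\pm u+o_P(1)$, with one sign for all folds.

Given $\beta$ and $\hat\beta_f$, the rows of fold $f$ are i.i.d. The law of large numbers in each fold gives, up to $o_P(1)$,
\begin{equation}\label{scores}
\hat J_1=\frac{|A^t\psi|}n=\frac1j\sum_fu_f^t\Omega_f^{-1}u_f,\qquad
\hat J_2=\frac{B^t\chi}n=\frac1j\sum_fv_f^t\Omega_f^{-1}v_f,\qquad\frac1n\sum_iB_i=0 .
\end{equation}
The summands are the suprema (\ref{J}) restricted to the span of $g$. They are continuous in the kernel and in $\rho_f$. They are bounded by the second moments of the scores, hence by a constant $b_j$. Let $J^{[j]}(K^\circ,\kappa)$ be the pair of their infima, over the kernels $P_sK^\circ$ with $s\in[1/j,2/j]$ and over
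\[
\rho^2\ge q_*\big(P_sK^\circ,\kappa j/(j-1)\big).
\]
Proposition \ref{Plearn} gives $\hat J\ge J^{[j]}(K^\circ,\kappa)-o_P(1)$. We choose $M_j$ so that truncating the integrand of $L_J$ at $M_j$ changes it by at most $1/j$ in $L^1$, whenever $\kappa\le j$ and $J_1,J_2\le b_j+1$.

\emph{Step 2: power for fixed $j$.} In the Gaussian problem, let $S_J$ be the truncated $L_J$ plus $U/j$, with $U$ independent and uniform. Its law is continuous. Let $H(c,J)$ be the power at $c$ of the level $\alpha$ test which rejects for large $S_J$. This test maximizes $\E S_J\varphi$ among tests of level $\alpha$. Since $\E|S_J-L_J|\le2/j$,
\begin{equation}\label{loss}
\int H(c,J)\,w(dc)\ge\cE(J)-4/j .
\end{equation}

Fix $c$ and $s$. Apply Proposition \ref{Plan} to the coarsened data, with $r_n=1$ and $s_n=s+a^2\bar\gamma/2$. Under the corresponding null, condition on the rows $(X_i,A_i,B_i,\psi_i,\chi_i)$ up to their order. By a subsequence argument, we may treat these as deterministic, with $\hat J\to J$ and convergent score moments.

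By Lemma \ref{Lperm} and (\ref{scores}), the $T_{c'}(A,B)$ and $\Lambda_c$ have jointly Gaussian limits. The former have covariance $C_J$, and their covariances with $\Lambda_c$ are $C_J(c',c)$. Taking moments as in the proof of Theorem \ref{Tbound}, we find that $S^{\rm id}$ converges to $S_J$ jointly with $\Lambda_c$. The empirical law of the $S^\pi$ has the same continuous limit. Tilting by $e^{\Lambda_c-\sigma_c^2/2}$ shifts the limit of $T_{c'}$ by $C_J(c',c)$, exactly as in the Gaussian problem. The power at $(c,s)$ is therefore $\E H(c,\hat J)+o(1)$, with expectation under the null of parameter $s+a^2\bar\gamma/2$.

Now average over $s$. Shifting its uniform law by $a^2\bar\gamma/2$ costs $o(1)$ in total variation, and $\hat J$ is computed from the coarsened data alone. So the same null law can be used for all $c$. Integrating over $w$, and using (\ref{loss}) and Step 1, gives
\begin{equation}\label{fixedj}
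\liminf_n\Pi_n(\varphi_{n,j},K_n)\ge\cE\big(J^{[j]}(K^\circ,\kappa)\big)-4/j .
\end{equation}

\emph{Step 3: choice of $j_n$.} Fix a metric for weak convergence. For each $j$, the set of modified kernels is compact. By (\ref{fixedj}), there is $n_j$ with the following property. For $n\ge n_j$, $p/n\in[1/j,j]$ and any kernel $K'$, some pair $(K^\circ,\kappa')$ within $1/j$ of $(K'^\circ,p/n)$ satisfies
\[
\Pi_n(\varphi_{n,j},K')\ge\cE\big(J^{[j]}(K^\circ,\kappa')\big)-5/j,
\]
where $\cE$ is computed at $\kappa'$. Otherwise, a convergent subsequence of counterexamples would contradict (\ref{fixedj}). Take $n_j$ increasing, and let $j_n=\max\{j:n_j\le n\}$. For $n<n_2$, use the constant test.

Let $K_n\to K$ and $p/n\to\kappa$. Any sequence of kernels entering the infima $J^{[j_n]}$ then converges to $K$, and the corresponding ratios converge to $\kappa$. By Lemma \ref{Linfo}(iii), any limit $\rho$ of admissible correlations has $\rho^2\ge q_*(K,\kappa)$. Each fixed trigonometric polynomial eventually belongs to the span of $g$, and its objective in (\ref{J}) converges. Hence $\liminf J^{[j_n]}\ge J_*$ coordinatewise, by the monotonicity of $J_1$ and $J_2$. The properties of $\cE$ give (iii), including the case $J_1(q_*)=\infty$.
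\end{proof}

\begin{proof}[\bf Proof of Corollaries \ref{Ctwo} and \ref{Cthree}]
Since $J_1$ is nondecreasing, the one-sided derivatives of $\cF$ at $q_*<1$ give $J_1(q_*)=\kappa q_*/(1-q_*)$. For the shape of Corollary \ref{Ctwo}, $\iint\Gamma_c^2=\lambda^2$ and $\int d_c^2=\lambda^2(1-2\theta)^2/\{\theta(1-\theta)\}$. The Neyman--Pearson lemma gives $\cE(J)=\Phi(C_J(c,c)^{1/2}-z_\alpha)$.

If $q_*=0$, then $J_*=0$. If $q_*=1$, then $J_1(1)=\infty$, since a bounded $J_1$ forces $\cF(1)=-\infty$. If $0<q_*<1$, then $L_{J_*}>0$, so the power is below one. Moreover, Jensen's inequality gives $\E L_{J_*}^2\ge\exp\{J_1(q_*)^2\|\int\Gamma_c\,w(dc)\|_{L^2}^2\}>1$, because the $\Gamma_c$ are nonzero and positive semidefinite. Thus $L_{J_*}$ is not constant, and the power exceeds $\alpha$.
\end{proof}

\subsection{Lemmas}

\begin{lemma}\label{Linfo}
(i) Let $q<1$, $\rho=\sqrt q$ and $W=(Z-\sqrt q\,V)/\sqrt{1-q}$. Then $J_1(q)=\E\bar\psi^2$ and $J_2(q)=\E\bar\chi^2$, where
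\[
\bar\psi=\frac{\E[W\mid Y,V]}{\sqrt{1-q}},\qquad
\bar\chi=\E\Big[\frac{q(W^2-1)}{1-q}-\sqrt{\frac q{1-q}}\,VW\,\Big|\,Y,V\Big].
\]
For a smooth kernel, $\bar\psi=\E[\psi\mid Y,V]$ and $\bar\chi=\E[\chi\mid Y,V]$. For every kernel, $\int_0^qJ_1=2\,\mathrm{MI}(Y;V)$.

(ii) The functions $J_1,J_2$ are nondecreasing in $q$ and lower semicontinuous in $K$. On $[0,1)$ they do not increase when $Y$ is rounded. For $P_sK$, they equal $e^{-2s}J_1(e^{-2s}q)$ and $J_2(e^{-2s}q)$.

(iii) The function $q_*(K,\kappa)$ is lower semicontinuous.

(iv) If $K^\circ$ is $K$ or a rounding of $K$, and $s>0$, every maximizer for $(P_sK^\circ,\kappa)$ is at most $q_*(K,\kappa)$. The maximizer is unique for all but countably many $s$ when $\kappa$ is fixed, and for all but countably many $\kappa$ when $s$ is fixed.
\end{lemma}

\begin{proof}
(i) Integration by parts in the independent Gaussian part of $V$ gives $\E[Zf-\sqrt q\,\partial_vf]=\E f\bar\psi$ and $\E\cL f=\E f\bar\chi$. The test functions are dense in $L^2$, which proves the first assertion. For a smooth kernel, the left-hand sides also equal $\E f\psi$ and $\E f\chi$. This follows by integration by parts in $Z$, since $\cL$ is self-adjoint and commutes with the Ornstein--Uhlenbeck semigroup.

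Finally, $\mathrm{MI}(Y;V)=\mathrm{MI}(Z;V)-\mathrm{MI}(Z;V\mid Y)$. In a Gaussian channel, the derivative of the mutual information in the signal-to-noise ratio is half the minimum mean squared error \citep{GSV}. The derivative of $\mathrm{MI}(Y;V)$ in $q/(1-q)$ is thus $\{1-q-\E\operatorname{Var}(Z\mid Y,V)\}/2=(1-q)^2J_1(q)/2$.

(ii) For $q<q'$, replace $f(y,v)$ by $\E f(y,\sqrt{q/q'}\,v+\sqrt{1-q/q'}\,N)$. Used at $q'$, this function gives the same linear terms in (\ref{J}) and no larger $\E f^2$. This proves monotonicity. Each objective in (\ref{J}) is continuous in $K$, which gives semicontinuity. The statement on rounding follows from (i) and Jensen's inequality. Under $P_sK$, the variable $V$ has correlation $e^{-s}\sqrt q$ with the argument of $K$. Integration by parts then shows that the first linear term is $e^{-s}$ times that of $K$ at $e^{-2s}q$, while the second equals that of $K$ at $e^{-2s}q$.

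(iii) Suppose that $(K_n,\kappa_n)\to(K,\kappa)$, with maximizers $q_n\to q<q_*$. Choose $q'\in(q,1)$ with $\cF(q')>\cF(q)$. By (ii) and Fatou's lemma, $\liminf\{\cF_n(q')-\cF_n(q_n)\}>0$, a contradiction.

(iv) For $P_sK^\circ$, the function $J_1$ is bounded, so all maximizers are below one. If $q_*<q'<1$, then
\[
\int_{q_*}^{q'}J_1^{P_sK^\circ}\le e^{-2s}\int_{q_*}^{q'}J_1^K\le e^{-2s}\int_{q_*}^{q'}\frac{\kappa u}{1-u}\,du ,
\]
so $q'$ is not a maximizer. Apply this to $P_sK^\circ$ and $P_{s'}K^\circ$ with $s<s'$. The intervals between the smallest and the largest maximizer have disjoint interiors for different $s$, so only countably many are nondegenerate. The same comparison applies when $\kappa$ increases.
\end{proof}

\begin{lemma}\label{Lperm}
Let $X$ be a deterministic design matrix with $p/n\to\kappa$, and put $H_{il}=\{(X_i^tX_l)^2/p-1\}1_{i\ne l}$. Suppose that $\|X\|_{\rm op}^2=O(n)$ and $\|H\|_{\rm op}=o(n)$. Consider finitely many shapes, and finitely many pairs $(A,B)$ with $\sum_i(A_i^8+B_i^8)=O(n)$. For uniform $\pi$, the $T_c^\pi(A,B)$ are asymptotically jointly centred Gaussian, with covariances
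\[
\Big(\frac{A^tA'}n\Big)^2\iint\Gamma_c\Gamma_{c'}+\frac\kappa2\Big(\frac{B^tB'}n-\bar B\,\bar B'\Big)\int d_cd_{c'},
\]
along any subsequence on which these converge. Here $\bar B=n^{-1}\sum_iB_i$. A standard Gaussian design satisfies the two conditions in probability.
\end{lemma}

For exchangeable random rows, the lemma applies to the identity permutation, by conditioning on the rows up to their order.

\begin{proof}
Let $M_{il}=(n\sqrt{2p})^{-1}X_i^tX_lA_iA_l1_{i\ne l}$. Then $\|M\|_{\rm op}=O(n^{-1/4})$. The condition on $H$ gives $2\tr(MM')=(A^tA'/n)^2+o(1)$. Since $\sum_id_i=0$, we may centre $B$.

Take i.i.d.\ labels $\iota(i)$, uniform on $\{1,\dots,n\}$. Let $\pi(i)$ be their ranks, with ties broken at random. Then $\pi$ is uniform and $|\pi(i)-\iota(i)|=o_P(n)$. The array $E_{il}=\Gamma_{\iota(i)\iota(l)}-\Gamma_{\pi(i)\pi(l)}$ is bounded and exchangeable. By almost everywhere continuity of $c$, $\E E_{12}^2\to0$.

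Because $\sum_ic_i=0$, the sums $\sum_{l\ne1}E_{1l}$ and $\sum_{i\ne l}E_{il}$ have $L^2$ norms $O(\sqrt n)$ and $O(n)$. Expanding their squares gives $\E E_{12}E_{13}=O(n^{-1})$ and $\E E_{12}E_{34}=O(n^{-2})$. Consequently
\[
\E\Big(\sum_{i,l}M_{il}E_{il}\Big)^2\le o(1)\|M\|_F^2+\frac Cn\|M\mathbf 1\|^2+\frac C{n^2}(\mathbf 1^tM\mathbf 1)^2\to0 .
\]
In the linear part, the differences $d_{\iota(i)}-d_{\pi(i)}$ are exchangeable and tend to zero in $L^2$. Their coefficients have sum zero and bounded Euclidean norm. So we may replace $\pi$ by $\iota$ in the whole statistic.

Any linear combination of the statistics is now a polynomial of degree two in independent bounded centred vectors, affine in each of them. The influence of row $i$ is at most a constant times the sum of the terms $\sum_lM_{il}^2+a^4B_i^2$. These influences tend to zero uniformly and have bounded sum. By Lindeberg replacement, as in \citet{MOO}, the vectors may be taken Gaussian with the same covariance. The quadratic part then has operator norm tending to zero, and diagonalization gives asymptotic normality. The two parts are uncorrelated, and $na^4/4\to\kappa/2$, which yields the stated covariances.

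For a Gaussian design, the bound on $\|X\|_{\rm op}$ is standard. The variables $H_{12},H_{23},H_{34},H_{41}$ have bounded moments and converge to independent centred variables. Hence $\E\tr H^4=o(n^4)$.
\end{proof}

\begin{lemma}\label{Lover}
In the setting of Proposition \ref{Pcav}, let $b^1,b^2,\dots$ be independent posterior draws. Every subsequential limit in law of their Gram array has diagonal one and off-diagonal entries $q\sigma_h\sigma_{h'}$, where the signs $\sigma_h$ are conditionally i.i.d. If $q>0$, a leading unit eigenvector $u$ of $\langle bb^t\rangle$ satisfies $(u^tb)^2\to q$ in probability.
\end{lemma}

\begin{proof}
We use Theorem 2 of \citet{BKMMZ}, in the following special case. The prior and the design are Gaussian as above, and $Y=\phi(z,\varepsilon)+\sqrt\Delta\,N$. The function $\phi(\cdot,\varepsilon)$ is almost everywhere continuous for almost every $\varepsilon$, and $\phi(X_1^tb,\varepsilon)$ has bounded third moment. Either $\Delta>0$, or $\Delta=0$ and $\phi$ takes values in $\mathbb N$. If
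\[
\kappa^{-1}\mathrm{MI}(Y;V)+\tfrac12\{q+\log(1-q)\}
\]
has a unique maximizer $q$, then $|b^tb^1|\to q$ in probability. The displayed function is their replica-symmetric potential, minimized over its second variable, up to an additive constant. By Lemma \ref{Linfo}(i), it equals $\cF(q)/(2\kappa)$.

A smoothed linear kernel satisfies these hypotheses with $\Delta>0$. A smooth finite-valued kernel satisfies them after relabelling, with $\phi$ its conditional quantile function.

Any limit of the Gram array is exchangeable and positive semidefinite, with unit diagonal and off-diagonal entries $\pm q$. By the Dovbysh--Sudakov theorem \citep{Panchenko}, its off-diagonal entries are the inner products of conditionally i.i.d.\ vectors in a separable Hilbert space. By continuity, $|x^tx'|=q$ for all $x,x'$ in the support of their law, including $x=x'$. Equality in the Cauchy--Schwarz inequality shows that the support lies in a pair $\{x,-x\}$. This proves the first assertion.

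For $\Sigma=\langle bb^t\rangle$, uniform integrability now gives $\tr\Sigma^2\to q^2$, $\tr\Sigma^3\to q^3$ and $b^t\Sigma b\to q^2$ in probability. The first two limits imply $\|\Sigma-quu^t\|_F\to0$. The third then gives $(u^tb)^2\to q$.
\end{proof}

\end{document}
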